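# A SHORT PROOF OF THE CAPACITY BOUND FOR THE KANERVA ASSOCIATIVE MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chou's theorem gives an exponential rate at which a Kanerva memory can store random words of polynomial length, while any one word remains retrievable from a corrupted address. We derive this rate from Chebyshev's inequality and two short counts. There is no sum over intersections of spheres and no maximization. Throughout the parameter range of the theorem, the output is shown to be either correct or blank with high probability, for addresses within twice the access radius of the stored one. It is correct when the two addresses share exponentially many memory locations on average. These two restrictions are absent from the original conference statement, and we show that it is false without them. For radii of attraction $0<\delta<1/2$, the optimal parameters satisfy both and attain the sphere packing rate $1-h(\delta)$, where $h$ is the binary entropy function.

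## THE KANERVA MEMORY AND ITS CAPACITY

A Kanerva memory [3] has $k$ locations, whose addresses are the rows $Z_1,\ldots,Z_k\in\{\pm1\}^n$ of a matrix $Z$. Write $x\sim z$ if $x$ and $z$ are within Hamming distance $r$, the *access radius*. Let $f_r(Zx)$ be the vector whose $i$th coordinate is 1 if $x\sim Z_i$ and 0 otherwise. Once data $Y^{(1)},\ldots,Y^{(M)}\in\{\pm1\}^m$ have been written at addresses $X^{(1)},\ldots,X^{(M)}\in\{\pm1\}^n$, the memory answers an input $X$ with

$$Y=g(Wf_r(ZX)),\qquad W=\sum_{\ell=1}^M Y^{(\ell)}[f_r(ZX^{(\ell)})]^t.$$

Here $g$ takes the sign of each coordinate. We set $g(0)=0$, so that a tie never counts as a success, and we call the output $Y=0$ *blank*.

All bits of $Z$ and of the stored addresses and data are independent and equiprobable. The question is how large $M$ may be if an input $X$ near $X^{(j)}$ is to return $Y^{(j)}$. As in the theorem of Chou [1], the error probability is that of a single retrieval. Thus we condition on $X^{(j)}$ throughout, and $X$ is any fixed point of $D_H(X^{(j)},d)$, the set of addresses within distance $d$ of $X^{(j)}$.

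The parameters are constants $\kappa\ge0$, $0\le\rho\le1/2$ and $0\le\delta\le\min\{2\rho,1/2\}$. The word length $m$ is bounded by a polynomial in $n$, and

$$k=2^{\lfloor\kappa n\rfloor},\qquad r=\lfloor\rho n\rfloor,\qquad d=\min\{\lfloor\delta n\rfloor,\,2r\}.$$

For large $n$ this $d$ is the radius $\lfloor\delta n\rfloor$ of [1], except that it may be smaller by one when $\delta=2\rho$. Logarithms are binary, $h$ is the binary entropy function, and $0^0=1$. Put

$$a(x)=x+(1-x)\,h\!\left(\frac{\rho-x/2}{1-x}\right),\qquad \gamma=\frac34-\sqrt{\frac9{16}-2\rho(1-\rho)}.$$

In this notation the rate $C=C_{\rho,\kappa}(\delta)$ of [1] is

$$C=2a(\delta)-2h(\rho)+\min\{\kappa,\kappa_0\},\qquad \kappa_0=2h(\rho)-2a(\gamma)+1-h(\gamma).\tag{1}$$

Chou states his theorem in [1] and defers the proof to the journal paper [2]. The next two sections contain a complete proof, which uses only Stirling's formula and the inequalities of Markov and Chebyshev. A later section shows that the statement in [1] fails in every case that we exclude.

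## TWO COUNTING ARGUMENTS

Let $z,z',x'$ be independent uniform points of $\{\pm1\}^n$. The proof needs three probabilities:

$$q=P\{X\sim z\sim X^{(j)}\},\qquad p=P\{X\sim z\},\qquad s=P\{X\sim z\sim x'\sim z'\sim X\}.$$

We show that, uniformly for $X\in D_H(X^{(j)},d)$,

$$q\ge2^{n(a(\delta)-1)-\mathcal O(\log n)},\qquad p\le2^{n(h(\rho)-1)},\qquad s\le2^{n(2h(\rho)-2-\kappa_0)}.\tag{2}$$

*The lower bound.* Divide the coordinates into three blocks: the $e\le d$ coordinates where $X$ and $X^{(j)}$ differ, any $d-e$ others, and the remaining $n-d$. Let $w=r-\lceil d/2\rceil\ge0$. Suppose that $z$ differs from $X$ in exactly $\lfloor e/2\rfloor$, $\lfloor(d-e)/2\rfloor$ and $w$ places of the respective blocks. Then its distance from either address is at most

$$\lceil e/2\rceil+\lfloor(d-e)/2\rfloor+w\le\lceil d/2\rceil+w=r.$$

The first two counts are modes of binomial distributions, so each has probability at least $1/(n+1)$. Hence

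$$q\ge(n+1)^{-2}\,2^{d-n}\binom{n-d}{w}.$$

Since $d=\delta n+\mathcal O(1)$ and $w=(\rho-\delta/2)n+\mathcal O(1)$, Stirling's formula gives the bound on $q$.

*The upper bounds.* If some distribution gives probability at least $\eta$ to each member of a set, then the set has at most $1/\eta$ members. For example, $n$ tosses of a coin of bias $\rho\le1/2$ give probability at least $2^{-nh(\rho)}$ to each string with at most $\rho n$ ones. This is the textbook proof of the bound on $p$. We treat $s$ in the same way.

Form a $4\times n$ matrix of 0s and 1s whose rows mark the disagreements in the pairs $(X,z)$, $(z,x')$, $(x',z')$ and $(z',X)$. The first three rows are independent and uniform, and the fourth is their sum modulo 2. The matrix is therefore uniform over the $8^n$ matrices whose columns have even weight. On the event defining $s$, it has at most $4\rho n$ ones.

To count such matrices, let $u=\rho-\gamma/2$ and $v=1-\rho-\gamma/2$. The definition of $\gamma$ gives $0\le\gamma\le1/2$ and $2\rho(1-\rho)=\gamma(\frac32-\gamma)$, from which

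$$u+v=1-\gamma,\qquad 4uv=\gamma(1-\gamma).\tag{3}$$

Since $v>0$ and $\rho\le1/2$, we have $0\le u\le v$. In particular $\gamma\le2\rho$, so $a(\gamma)$ is defined.

Now draw $n$ columns independently, giving each column of weight 0, 2 or 4 the probability

$$\frac{v^2}{1-\gamma},\qquad\frac{uv}{1-\gamma}\qquad\text{or}\qquad\frac{u^2}{1-\gamma},$$

respectively. This is a distribution, because $v^2+6uv+u^2=1-\gamma$ by (3). A matrix with even columns and $2t\le4\rho n$ ones receives probability $u^tv^{2n-t}/(1-\gamma)^n\ge\theta^n$, where

$$\theta=\frac{u^{2\rho}v^{2-2\rho}}{1-\gamma}
=\frac{(u^uv^v)^2(uv)^\gamma}{1-\gamma}
=\left(\frac{2^{-\gamma}u^uv^v}{(1-\gamma)^{1-\gamma}}\right)^{2}\gamma^\gamma(1-\gamma)^{1-\gamma}
=2^{-2a(\gamma)-h(\gamma)}.$$

The second equality uses $2\rho=2u+\gamma$ and $2-2\rho=2v+\gamma$, and the third uses (3). There are thus at most $\theta^{-n}$ such matrices, and $s\le2^{n(2a(\gamma)+h(\gamma)-3)}$. By (1), this is the last bound in (2).

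## THE CAPACITY THEOREM

*Theorem:* With the parameters above, there is a constant $\alpha$ such that if

$$M\le2^{nC-\alpha\log n},$$

then the following hold for all sufficiently large $n$, all $j\le M$, and all $X\in D_H(X^{(j)},d)$.

(a) If $\kappa>1-a(\delta)$, then $P\{Y\ne Y^{(j)}\}\le2/n$.

(b) For every $\kappa$, $P\{Y\ne Y^{(j)}\text{ and }Y\ne0\}\le2/n$.

*Proof:* Let $L_\ell$ be the number of locations $i$ with $X\sim Z_i\sim X^{(\ell)}$. The vector to be thresholded is

$$R=Wf_r(ZX)=L_jY^{(j)}+N,\qquad N=\sum_{\ell\ne j}L_\ell Y^{(\ell)}.$$

The count $L_j$ is binomial, with mean $\mu=kq$ and variance at most $\mu$. For $\ell\ne j$, the square $L_\ell^2$ counts ordered pairs of locations. Separating equal pairs from unequal ones gives $EL_\ell^2=kp^2+k(k-1)s$. By (2) and (1),

$$\frac{EL_\ell^2}{\mu^2}\le\frac{p^2/k+s}{q^2}\le\left(2^{-n\kappa}+2^{-n\kappa_0}\right)2^{n(2h(\rho)-2a(\delta))+\mathcal O(\log n)}\le n^\beta2^{-nC}$$

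for some constant $\beta$. Choose $\alpha$ so that $n^{\alpha-\beta}\ge(mn)^3$ for large $n$. The data have mean zero and are independent of each other and of the counts. Cross terms therefore vanish, and

$$E\|N\|^2=m\sum_{\ell\ne j}EL_\ell^2\le\frac{\mu^2}{m^2n^3}.\tag{4}$$

Suppose that $\mu\ge mn$. If $Y\ne Y^{(j)}$, then some coordinate of $R$ is zero or has the wrong sign, so $\|R-\mu Y^{(j)}\|\ge\mu$. By Chebyshev's inequality,

$$P\{Y\ne Y^{(j)}\}\le\frac{m\operatorname{Var}L_j+E\|N\|^2}{\mu^2}\le\frac m\mu+\frac1{m^2n^3}\le\frac2n.$$

This proves (a), since by (2) the mean $\mu$ grows exponentially when $\kappa>1-a(\delta)$.

For (b) it remains to consider $\mu<mn$. Since $N$ is an integer vector, (4) gives $P\{N\ne0\}\le E\|N\|^2\le1/n$. When $N=0$, the output is either $Y^{(j)}$ or blank. ∎

*Interpretation:* Part (a) is the conclusion of [1], with the same exponent and the same logarithmic precision. It holds however ties are broken. The value $g(0)$ is left unspecified in [1], and if only a wrong sign is counted as an error, then part (b) gives that conclusion for every $\kappa$. The two branches of (1) come from the two kinds of pairs counted by $L_\ell^2$: equal locations produce $\kappa$, and distinct locations produce $\kappa_0$.

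Part (a) covers the optimal parameters of [1]. Given $0<\delta<1/2$, choose $\rho<1/2$ with $2\rho(1-\rho)=\delta(\frac32-\delta)$, and take $\kappa=\kappa_0$. Then $\gamma=\delta$, and (1) becomes

$$C=1-h(\delta).$$

By (3) we have $u>0$, so $\delta<2\rho$ and $d=\lfloor\delta n\rfloor$ for large $n$. To check the hypothesis of (a), let a pair of bits take the values $00,01,10,11$ with probabilities $v,\gamma/2,\gamma/2,u$. Each bit has entropy $h(\rho)$, and the pair has entropy $h(\gamma)+a(\gamma)$. The bits are dependent, since $uv=\gamma(1-\gamma)/4\ne\gamma^2/4$. Hence

$$\kappa_0-1+a(\delta)=2h(\rho)-h(\gamma)-a(\gamma)>0.$$

At $\delta=0$, any rate below 1 is reached by using the parameters for a small positive $\delta$.

The division of $R$ into signal and noise, and the use of its variance, go back to the approximate analyses of Kanerva [3,4] and Keeler [5]. A similar two-term expression for the noise appears for other random features in Zhang et al. [6]. The simplification offered here lies in the proof of (2).

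The direct route to (2) starts from the formula for the intersection of two spheres (see [3,7]). One estimates it at every distance, shows that the estimate decreases with distance, averages its square over the distance from $X$ to $x'$, and locates the largest term. Here the middle block of coordinates replaces the monotonicity argument, and one distribution on eight columns replaces the averaging and the maximization.

The bound on $s$ is not itself new. The number $8^ns$ is the additive energy of a Hamming ball, and the bound follows from a stronger theorem of Kirshner and Samorodnitsky [8, Proposition 1.1 and Corollary 1.11]. Their proof combines induction on dimension, a search for the largest term, and tensor powers. We use none of these.

The only earlier proof of the capacity theorem known to us is [2]. We have not had access to its text, so the comparison above is with the direct route and with [8]. For the same reason, the corrections that follow concern the statement printed in [1], and we cannot say whether [2] already makes them.

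## THE RESTRICTIONS ARE NECESSARY

A word cannot be recovered if none of the locations that received it is read. This accounts both for the hypothesis in (a) and for the requirement $d\le2r$.

*Proposition:* Suppose either that $X$ is farther than $2r$ from $X^{(j)}$, or that $\kappa\le1-a(\delta)$ and $X$ is at distance exactly $d$ from $X^{(j)}$. Then $P\{Y\ne Y^{(j)}\}$ is bounded away from zero as $n\to\infty$, for any $M\ge1$. This remains true if ties are broken by a fixed rule or by coin tosses.

*Proof:* When $L_j=0$ we have $R=N$, so the output is independent of $Y^{(j)}$ and is wrong with probability at least $1/2$. Since $q\le p\le3/4$,

$$P\{Y\ne Y^{(j)}\}\ge\tfrac12(1-q)^k\ge\tfrac12\exp(-4kq).$$

It suffices to show that $kq$ is bounded. In the first case $q=0$.

In the second case, a point within $r$ of both addresses differs from them in at most $r-d/2$ of the $n-d$ coordinates where they agree. Let $\lambda=(\rho-\delta/2)/(1-\delta)\le1/2$, so that $r-d/2=\lambda(n-d)+\mathcal O(1)$. There are $\mathcal O(2^{(n-d)h(\lambda)})$ possible patterns of differences on these coordinates. For $\lambda>0$ this follows by tossing a coin of bias $\lambda$, as before. For $\lambda=0$ we have $d=2r$, and there is one pattern. Thus $q=\mathcal O(2^{n(a(\delta)-1)})$, and $kq=\mathcal O(1)$. ∎

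For example, $\rho=\delta=0$ and $\kappa=1/2$ give $C=1/2$, although a stored address reaches a location with probability at most $2^{-n/2}$.

Finally, the term $\mathcal O(\log n)$ in the hypothesis of [1] must stand for a suitable function, such as our $-\alpha\log n$, and not for an arbitrary one. To see this, take the optimal parameters for some $0<\delta<1/2$, let $M=\lceil n^22^{nC}\rceil$, and choose $X$ uniformly at distance $d$ from $X^{(j)}$. Since $(M-1)\binom nd2^{-n}\to\infty$, with probability tending to one another address $X^{(\ell)}$ is also at distance $d$ from $X$. Given $X$ and the set of such indices, the $j$th and $\ell$th stored pairs are exchangeable, and their data differ with probability at least $1/2$. The error probability is therefore at least $1/4-o(1)$.

## CONCLUSION

Chou's rate was obtained from the second moment of the memory's response. The main term of that moment counts binary matrices with four rows and even columns, and it is bounded in the same way as the volume of a Hamming sphere. At this rate, up to a polynomial factor, a single retrieval from anywhere within distance $\min\{\lfloor\delta n\rfloor,2r\}$ is reliable exactly when $\kappa>1-a(\delta)$. For smaller $\kappa$ the output is still correct or blank with high probability. For $0<\delta<1/2$ the optimal parameters lie in the reliable region, and the rate there is $1-h(\delta)$.
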